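# A Sharp Isoperimetric Inequality for the Distance Function to a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distance function to a probability measure resists outliers because it averages over a fraction $m$ of the mass. This averaging also shortens the life of cycles in its sublevel sets, and we determine by how much. For every degree $k\ge1$ and every $m\in(0,1)$ we give an explicit constant $\beta_k(m)\ge m^{1/k}$ such that a $k$-dimensional homology class can survive from level $r$ to level $R$ only if $r\ge\beta_k(m)R$. This holds for every probability measure on every Euclidean space. The constant is optimal in each ambient dimension at least $k+1$. For $m\le1/2$ it is realized by the uniform measure on a round $k$-sphere, and for $m<1/2$ by no other measure. For $m>1/2$ it is realized by a sphere with an atom at its center. We deduce limits on the approximation and reconstruction theorems of Chazal, Cohen-Steiner and Mérigot.

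**Key-words:** distance to a measure, persistent homology, isoperimetric inequality, reconstruction

## 1 Introduction

A common way to estimate the topology of a data set is to examine the sublevel sets of a function that measures proximity to the data. A hole is considered reliable when it is present over a long range of levels. With the ordinary distance function, a dense sample of a shape makes the ratio between the two ends of this range as large as one likes, but a single misplaced point can shorten the range considerably. Robust substitutes for the distance function remove this sensitivity. The question studied here is how much of the range they must give up in return.

### 1.1 Lifetimes of cycles in sublevel sets

Chazal, Cohen-Steiner and Mérigot [6] associate a function $\mathrm d_{\mu,m}$ to a probability measure $\mu$ on $\mathbb R^d$ and a mass parameter $m$. It changes by at most $m^{-1/2}\mathrm W_2(\mu,\mu')$ when $\mu$ is replaced by $\mu'$. For the uniform measure on a compact $k$-manifold, it is within $O(m^{1/k})$ of the distance to the manifold. Their reconstruction result balances these two errors. The persistent homology of $\mathrm d_{\mu,m}$ has since become a standard tool, see for instance [5].

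These estimates leave open whether a better designed measure, perhaps using many additional dimensions, could carry much longer-lived cycles at the same value of $m$.

For ordinary offsets, such questions are isoperimetric. Bombieri and Simon [4] proved that a $k$-cycle which does not bound in its open $R$-neighborhood has at least the volume of a $k$-sphere of radius $R$. Bobrowski, Kahle and Skraba [2, Lemma 4.1] showed that a $k$-cycle in the offsets of $N$ points has death-to-birth ratio at most $C(k,d)N^{1/k}$. Bobrowski and Skraba [3, Proposition 4.3] recently refined this asymptotically, for fixed $d$, coefficients in $\mathbb Z/2$ and large ratios. Filling inequalities whose constants do not depend on the ambient space are proved in [10], and bounds on lifetimes in terms of widths in [1].

A packing argument covers $\{\mathrm d_{\mu,m}\le r\}$ by at most $2/m$ balls of radius $3r$. Bounds for point clouds therefore give a ratio of at most $Cm^{-1/k}$ for the distance to a measure, so the exponent $1/k$ is to be expected. This argument identifies neither the best ratio nor the best measure. It also cannot show that the ratio tends to $1$ when $m$ is fixed and $k$ grows.

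### 1.2 Contributions

We solve the extremal problem exactly, for all $k\ge1$ and $0<m<1$. Consider a cap of the unit sphere $S^k$ that contains a fraction $m$ of its area, and let $\eta(m)$ be the distance from its centroid to the origin. Set

$$
\beta_k(m)^2=\begin{cases}1-\eta(m)^2, & m\le 1/2,\\[2pt] 1-\dfrac{1-m}{m}\,\eta(1/2)^2, & m\ge 1/2.\end{cases}\tag{1}
$$

We prove that a $k$-dimensional class which survives from $\{\mathrm d_{\mu,m}\le r\}$ to $\{\mathrm d_{\mu,m}\le R\}$ satisfies $r\ge\beta_k(m)R$ (Theorem 4.1). There is no assumption on the probability measure, on the ambient dimension or on the coefficients. The constant is optimal whenever $d\ge k+1$ (Proposition 4.2). For $m<1/2$, only uniform measures on round spheres are extremal (Theorem 4.3).

For example, when $m\le1/2$,

$$
\beta_1(m)^2=1-\Big(\frac{\sin \pi m}{\pi m}\Big)^2,\qquad \beta_2(m)^2=m(2-m).
$$

At $m=0.1$, no data set has a loop with death-to-birth ratio $5.55$, or a two-dimensional cycle with ratio $2.30$. Section 5 draws the consequences for the results of [6].

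The proof extends $\mathrm d_{\mu,m}^2$ from a paraboloid to the convex region above it, using functions whose Hessians have at most $k$ negative directions. Morse theory then fills every $k$-cycle. This use of partial convexity is classical, see Sha [13], Wu [14] and Harvey and Lawson [8]. The region is a projective model of hyperbolic space, where trace estimates on $(k+1)$-planes have been used to prove vanishing of homology, for example by Kapovich [9]. Our main work is to construct an extension that loses nothing on the sphere.

## 2 Background: distance to a measure and spherical caps

Throughout, $k\ge1$ and $m\in(0,1)$ are fixed, and $\mu$ is a Borel probability measure on $\mathbb R^d$. Homology is singular, with coefficients in any fixed non-zero abelian group. Maps between homology groups are induced by inclusion. We write $\beta=\beta_k(m)$ and $\gamma=1-\beta^2$.

### 2.1 Distance function to a measure

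Following [6], let

$$
\delta_{\mu,s}(x)=\inf\{r>0:\mu(\overline B(x,r))>s\},\qquad \mathrm d_{\mu,m}^2(x)=\frac1m\int_0^m\delta_{\mu,s}(x)^2\,ds .
$$

The function $\mathrm d_{\mu,m}$ is continuous and its sublevel sets $X_r=\{\mathrm d_{\mu,m}\le r\}$ are compact. By [6, Proposition 3.3],

$$
\mathrm d_{\mu,m}^2(x)=\min\Big\{\frac1m\int\|x-y\|^2\,d\nu(y):\ 0\le\nu\le\mu,\ \nu(\mathbb R^d)=m\Big\}.\tag{2}
$$

We also need the dual formula, familiar from the conditional value-at-risk [12].

**Lemma 2.1.** *For every $t\in\mathbb R$,*
$$
t-\frac1m\int\big(t-\|x-y\|^2\big)_+\,d\mu(y)\le \mathrm d_{\mu,m}^2(x),
$$
*with equality for $t=\delta_{\mu,m}(x)^2$.*

*Proof.* The map $s\mapsto\delta_{\mu,s}(x)$ is the quantile function of $\|x-y\|$. The integral thus equals $\int_0^1(t-\delta_{\mu,s}(x)^2)_+\,ds$. This is at least $\int_0^m(t-\delta_{\mu,s}(x)^2)\,ds$, with equality for the stated $t$. □

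### 2.2 Spherical caps

Let $\sigma$ be the uniform probability measure on $S^k\subset\mathbb R^{k+1}$, and let $\Theta$ be the first coordinate of a point drawn from $\sigma$. Its density is $\kappa(1-t^2)^{k/2-1}$ on $(-1,1)$, for a constant $\kappa>0$. For $u\in[0,1]$, define $c(u)\in[-1,1]$ by $\mathbb P(\Theta\ge c(u))=u$, and put

$$
I(u)=\mathbb E\big[\Theta\,\mathbf 1_{\Theta\ge c(u)}\big]=\frac{\kappa}{k}\big(1-c(u)^2\big)^{k/2}.
$$

Then $\eta(u)=I(u)/u$, and $\eta$ is decreasing. We have $I(u)=I(1-u)$, and $I(u)<u$ for $u>0$. In particular $I(u)\le\min(u,1-u)$. The number $\eta_*=\eta(1/2)=\mathbb E|\Theta|$ satisfies $\eta_*^2\le\mathbb E\,\Theta^2=1/(k+1)$. On $(0,1)$, differentiation gives

$$
I'=c,\qquad I\,I''=-\frac{1-c^2}{k}.\tag{3}
$$

The derivative of $(t-c)(1-t^2)^{k/2}$ has integral zero over $[c,1]$. This says that $(k+1)\,\mathbb E[\Theta^2\mid\Theta\ge c]=1+kc\eta$. The conditional second moment exceeds $\eta^2$, so

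$$
1-\eta^2>k\,\eta\,(\eta-c)\qquad\text{on }(0,1).\tag{4}
$$

**Proposition 2.2.** *One has $\beta_k(m)\ge m^{1/k}$. If $\omega_k$ denotes the volume of the unit ball of $\mathbb R^k$, then as $m\to0$,*
$$
\beta_k(m)\sim\sqrt{\frac{k}{k+2}}\,\Big(\frac{m\,\mathcal H^k(S^k)}{\omega_k}\Big)^{1/k}.
$$

*Proof.* For $m\ge1/2$, put $s=(1-m)/m\in(0,1]$. Then
$$
-k\log\beta^2\le-k\log\Big(1-\frac{s}{k+1}\Big)\le\frac{ks}{k+1-s}\le s\le2\log(1+s)=-2\log m .
$$
For $m\le1/2$ we have $\eta'=(c-\eta)/m$, so (4) gives $(\log\beta)'<1/(km)$. Hence $\beta/m^{1/k}$ decreases on $(0,1/2]$, and the bound follows from the case $m=1/2$.

Finally, a cap of small angular radius $\vartheta$ has $m\sim\omega_k\vartheta^k/\mathcal H^k(S^k)$ and $1-\eta\sim\frac{k}{2(k+2)}\vartheta^2$. □

The next lemma is the source of the two regimes in (1).

**Lemma 2.3 (Cap inequality).** *There is an affine function*
$$L(u,w)=m\gamma+A(u-m)+B(w-m),$$
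*depending only on $k$ and $m$, with the following property. If $u\in[0,1]$, $(w-u)^2+z^2=I(u)^2$ and $\rho\ge0$, then $w\in[0,1]$ and*
$$
2\rho z-\rho^2w\le L(u,w).
$$
*If $m<1/2$, equality forces $u=w=m$ and $\rho=\eta(m)$.*

*Proof.* See Appendix. □

## 3 Extending the distance function above a paraboloid

### 3.1 Definition

Consider the open convex set
$$
\Omega=\{(x,v)\in\mathbb R^d\times\mathbb R:\ v>\|x\|^2\}.
$$
We identify $\mathbb R^d$ with $\partial\Omega$ by $x\mapsto(x,\|x\|^2)$. Let $h=\sqrt{v-\|x\|^2}$, and equip $\Omega$ with the Riemannian metric $g=\|dx\|^2+dh^2$.

The symbol $D^2$ always denotes the ordinary Hessian in the affine coordinates $(x,v)$. The metric $g$ serves only to take norms and traces. Differentiating $h^2=v-\|x\|^2$ twice gives

$$
D^2h=-g/h.\tag{5}
$$

**Definition 3.1.** A continuous function $f$ on $\overline\Omega$ is a *smooth barrier* if it is smooth in $\Omega$ and, at each point of $\Omega$, the restriction of $D^2f$ to every $(k+1)$-dimensional subspace has non-negative $g$-trace. A *barrier* is a limit of smooth barriers, uniform on compact subsets of $\overline\Omega$. The *extension* of $\mathrm d_{\mu,m}^2$ is
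$$
F(P)=\sup\{f(P):\ f\text{ is a barrier and }f\le \mathrm d_{\mu,m}^2\text{ on }\partial\Omega\},\qquad P\in\overline\Omega .
$$

Smooth barriers form a convex cone that contains the affine functions. As a supremum of continuous functions, $F$ is lower semicontinuous.

### 3.2 Filling cycles

**Lemma 3.2.** *Let $f_1,\dots,f_N$ be barriers and let $s,V\in\mathbb R$. Then the set*
$$O=\{(x,v)\in\overline\Omega:\ v<V,\ \max_i f_i(x,v)<s\}$$
*satisfies $H_k(O)=0$.*

*Proof.* Let $\zeta$ be a $k$-cycle in $O$. A small translation in the $v$ direction moves it, within $O$, into the bounded open convex set $\Omega_V=\Omega\cap\{v<V\}$. Choose $\varepsilon>0$ with $\max_i f_i<s-6\varepsilon$ on the support of $\zeta$. Choose smooth barriers $\tilde f_i$ within $\varepsilon$ of $f_i$ on $\overline{\Omega_V}$. On $\Omega_V$, define
$$
f=\frac1M\log\sum_i e^{M\tilde f_i}+\varepsilon'\Big(\|x\|^2+v^2+\frac1h+\frac1{V-v}\Big)+\lambda .
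$$
Here $M>0$ satisfies $\log N\le M\varepsilon$, and $\varepsilon'>0$ makes the second term at most $\varepsilon$ on $\zeta$. The linear form $\lambda$ satisfies $|\lambda|\le\varepsilon$ on $\Omega_V$, and is chosen by Sard's theorem so that $f$ is a Morse function.

We have $f<s-2\varepsilon$ on $\zeta$ and $f\ge\max_i f_i-2\varepsilon$ everywhere. Hence there is a regular value $s'$ such that $\{f\le s'\}$ contains $\zeta$ and is contained in $O$.

The Hessian of the first term of $f$ is a convex combination of the $D^2\tilde f_i$ plus a positive semidefinite form. The Hessian of the second term is positive definite, because $h$ is positive and concave. So $D^2f$ has positive trace on every $(k+1)$-dimensional subspace, and all critical points of $f$ have index at most $k$.

The function $f$ tends to $+\infty$ at $\partial\Omega_V$, so its sublevel sets are compact. By Morse theory [11, §3], each higher regular sublevel set is obtained from $\{f\le s'\}$, up to homotopy, by attaching cells of dimension at most $k$. Such attachments are injective on $H_k$. Since $\Omega_V$ is convex, $\zeta$ bounds in some sublevel set. It therefore bounds in $\{f\le s'\}$. □

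**Proposition 3.3.** *Let $0\le r\le R$ and suppose that $H_k(X_r)\to H_k(X_R)$ is non-zero. Let $V$ be such that $\|x\|^2<V$ on $X_r$. Then there is a point $P=(p,v)\in\overline\Omega$ with*
$$
v\le V,\qquad \mathrm d_{\mu,m}(p)\ge R,\qquad F(P)\le r^2 .
$$

*Proof.* Otherwise $F>r^2$ on the compact set $Z=\{(p,v)\in\overline\Omega: v\le V,\ \mathrm d_{\mu,m}(p)\ge R\}$. By compactness there are a number $s>r^2$ and barriers $f_1,\dots,f_N$, each at most $\mathrm d_{\mu,m}^2$ on $\partial\Omega$, such that $\max_i f_i\ge s$ on $Z$.

The set $O$ of Lemma 3.2 contains the copy of $X_r$ in $\partial\Omega$. It is disjoint from $Z$, so the projection $(x,v)\mapsto x$ maps it into $X_R$. The inclusion $X_r\subset X_R$ thus factors through $O$, and it is zero on $H_k$. □

### 3.3 Extension of a truncated quadratic

It remains to bound $F$ from below. Lemma 2.1 suggests starting with the positive part of a function
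$$
q(x)=a\|x\|^2+\langle\xi,x\rangle+b .
$$
We call such a function a *quadratic*, and allow $a=0$. Its discriminant is the constant $\Delta_q=\|\xi\|^2-4ab=\|\nabla q\|^2-4aq$. On $\overline\Omega$, define

$$
\ell_q=q(x)+ah^2,\qquad n_q=\sqrt{(q(x)-ah^2)^2+h^2\|\nabla q(x)\|^2},\qquad \Psi_q=\mathbb E\,(\ell_q+n_q\Theta)_+ .\tag{6}
$$

The function $\ell_q=av+\langle\xi,x\rangle+b$ is affine in $(x,v)$, and $n_q^2=\ell_q^2+h^2\Delta_q$.

**Proposition 3.4.** *The function $-\Psi_q$ is a smooth barrier, and $\Psi_q=q_+$ on $\partial\Omega$. If $\Delta_q>0$, then in $\Omega$*
$$
D^2\Psi_q=\lambda_q\big((k+1)\,e_q\otimes e_q-g\big),\tag{7}
$$
*where $\lambda_q$ is a positive function and $e_q$ is the $g$-unit covector*
$$e_q=\frac{h\langle\nabla q,dx\rangle+(ah^2-q)\,dh}{n_q}.$$

*Proof.* Wherever $n_q\le|\ell_q|$ we have $\Psi_q=(\ell_q)_+$. This gives the boundary values. It also settles the case $\Delta_q\le0$. Indeed, $q$ is then constant or has the sign of $a$, so $\ell_q$ does not change sign on $\overline\Omega$ and $\Psi_q$ is affine.

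If $\Delta_q>0$, we may rescale $q$ so that $\Delta_q=1$. Put $t=\ell_q/h$. Then $\Psi_q=h\,\psi(t)$, where
$$
\psi(t)=\mathbb E\big(t+\sqrt{1+t^2}\,\Theta\big)_+=tu+\sqrt{1+t^2}\,I(u),\qquad c(u)=-\frac{t}{\sqrt{1+t^2}} .
$$
This function is smooth. Differentiating under the expectation gives $\psi'=u+tI(u)/\sqrt{1+t^2}$, and therefore
$$
\psi-t\psi'=\frac{I(u)}{\sqrt{1+t^2}}=\frac\kappa k\,(1+t^2)^{-(k+1)/2}>0 .
$$
Differentiating this identity yields $(1+t^2)\psi''=(k+1)(\psi-t\psi')$.

Since $\ell_q$ is affine, (5) gives
$$
D^2\Psi_q=h\,\psi''\,dt\otimes dt-\frac{\psi-t\psi'}{h}\,g .
$$
From $t=q/h+ah$ we get $dt=n_qe_q/h^2=\sqrt{1+t^2}\,e_q/h$. This proves (7), with $\lambda_q=(\psi-t\psi')/h$. On a $(k+1)$-dimensional subspace, $e_q\otimes e_q$ has trace at most $1$ and $g$ has trace $k+1$. The trace of $D^2\Psi_q$ is thus non-positive. □

**Corollary 3.5.** *Let $T$ be a quadratic and put $q_y(x)=T(x)-\|x-y\|^2$. Then*
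$$
f_T=\ell_T-\frac1m\int\Psi_{q_y}\,d\mu(y)
$$
*is a barrier, and $f_T\le \mathrm d^2_{\mu,m}$ on $\partial\Omega$. In particular $f_T\le F$.*

*Proof.* The map $(P,y)\mapsto\Psi_{q_y}(P)$ is continuous. Let $P$ range over a compact set and let $\|y\|\to\infty$. Then $\ell_{q_y}=-\|y\|^2+O(\|y\|)$ and $\Delta_{q_y}=O(\|y\|^2)$, so
$$
0\le\Psi_{q_y}\le(\ell_{q_y}+n_{q_y})_+=\frac{h^2(\Delta_{q_y})_+}{n_{q_y}-\ell_{q_y}}=O(1).
$$
The integral is therefore a limit, uniform on compact sets, of finite sums with non-negative weights. By Proposition 3.4, $f_T$ is a barrier. The boundary inequality is Lemma 2.1 with $t=T(x)$. □

### 3.4 The extension vs. the distance function

**Proposition 3.6.** *For every $P=(p,v)\in\overline\Omega$, one has $F(P)\ge\beta^2\,\mathrm d_{\mu,m}^2(p)$. On $\partial\Omega$, one has $F=\mathrm d_{\mu,m}^2$.*

*Proof.* Let $\delta=\delta_{\mu,m}(p)$. If $P\in\partial\Omega$, the constant quadratic $T=\delta^2$ gives $f_T(P)=\mathrm d_{\mu,m}^2(p)$ by Lemma 2.1.

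Now assume $h=h(P)>0$. With $A,B$ from Lemma 2.3, set
$$
U=-\frac{Ah^2}{\gamma},\qquad W=\beta^2\delta^2-\frac{Bh^2}{\gamma}.
$$
Take $T(x)=(1+a)\|x-p\|^2+b$, where $2ah^2=U$ and $b-ah^2=W$. Fix $y$ and write $s=\|y-p\|$. At the point $P$, formula (6) gives
$$
\ell_T=h^2+U+W,\qquad \ell_{q_y}=U+W-s^2,\qquad n_{q_y}=\big\|(W-s^2,\ 2hs)\big\| .
$$

Let $u=\mathbb P(\ell_{q_y}+n_{q_y}\Theta>0)$, so that $\Psi_{q_y}(P)=u\,\ell_{q_y}+I(u)\,n_{q_y}$. Let $(w-u,z)$ be the vector of length $I(u)$ pointing in the direction of $(W-s^2,2hs)$. If the latter vector vanishes, any direction will do. Then
$$
\Psi_{q_y}(P)=uU+w(W-s^2)+2zhs .
$$
Apply Lemma 2.3 with $\rho=\gamma s/h$, and multiply by $h^2/\gamma$:
$$
2zhs\le\gamma ws^2+mh^2-U(u-m)-(W-\beta^2\delta^2)(w-m).\tag{8}
$$
Combining the last two displays and using $0\le w\le1$, we obtain
$$
\begin{aligned}
\Psi_{q_y}(P)&\le m(\ell_T-\beta^2\delta^2)+\beta^2w(\delta^2-s^2)\\
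&\le m(\ell_T-\beta^2\delta^2)+\beta^2(\delta^2-s^2)_+ .
\end{aligned}
$$
Integrating in $y$ and applying Lemma 2.1 gives
$$
f_T(P)\ge\beta^2\Big(\delta^2-\frac1m\int(\delta^2-\|y-p\|^2)_+\,d\mu(y)\Big)=\beta^2\,\mathrm d_{\mu,m}^2(p).\qquad\square
$$

## 4 The isoperimetric inequality

### 4.1 The optimal ratio

**Theorem 4.1 (Isoperimetric inequality).** *Let $\mu$ be a probability measure on $\mathbb R^d$, let $k\ge1$ and $0<m<1$, and let $0\le r\le R$. If the map*
$$H_k(\{\mathrm d_{\mu,m}\le r\})\to H_k(\{\mathrm d_{\mu,m}\le R\})$$
*is non-zero, then*
$$
r\ \ge\ \beta_k(m)\,R\ \ge\ m^{1/k}R .
$$

*Proof.* At the point $P=(p,v)$ given by Proposition 3.3, Proposition 3.6 yields $r^2\ge F(P)\ge\beta^2\mathrm d_{\mu,m}^2(p)\ge\beta^2R^2$. The second inequality is Proposition 2.2. □

Over a field, this says that every bar in the degree $k$ barcode of $\mathrm d_{\mu,m}$ has death-to-birth ratio at most $1/\beta_k(m)$. The following measures have a bar with exactly this ratio.

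**Proposition 4.2 (Optimality).** *Let $d\ge k+1$ and regard $S^k$ as a subset of $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$. Put*
$$
\begin{cases}\mu=\sigma,\quad D=1&\text{if }m\le1/2,\\[2pt] \mu=(2m-1)\delta_0+2(1-m)\sigma,\quad D=\sqrt{(1-m)/m}&\text{if }m\ge1/2,\end{cases}
$$
*where $\delta_0$ is the Dirac mass at the origin. Then $H_k(X_r)\to H_k(X_R)$ is non-zero whenever $\beta_k(m)D\le r\le R<D$.*

*Proof.* Write $x=(x',x'')$ with $x'\in\mathbb R^{k+1}$. If $x'=0$, then $\mathrm d_{\mu,m}^2(x)=\|x\|^2+D^2$. Hence $X_R\subset\{x'\ne0\}$.

For $\theta\in S^k$ we define a measure $\nu_\theta\le\mu$ of mass $m$. In the first case it is the restriction of $\mu$ to the cap of mass $m$ centered at $\theta$. In the second it is the restriction to the origin together with the hemisphere centered at $\theta$. In both cases $\nu_\theta/m$ has second moment $D^2$ and centroid $\sqrt\gamma D\,\theta$. By (2),
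$$
\mathrm d_{\mu,m}^2(\sqrt\gamma D\,\theta)\le D^2-\gamma D^2=\beta^2D^2 .
$$
So $X_r$ contains the sphere $\sqrt\gamma D\,S^k$. This sphere is a deformation retract of $\{x'\ne0\}$, and the claim follows. □

Empirical measures of these examples converge to them in $\mathrm W_2$. By the stability theorem [6, Theorem 3.5], the constant cannot be improved even for uniform measures on finite point clouds of unrestricted size.

### 4.2 The case of equality

**Theorem 4.3 (Rigidity).** *Let $k\ge1$, $0<m<1/2$ and $D>0$. Suppose that $H_k(X_r)\to H_k(X_R)$ is non-zero whenever $\beta_k(m)D<r\le R<D$. Then $\mu$ is the uniform probability measure on a round $k$-sphere of radius $D$.*

*Proof.* See Appendix. □

## 5 Applications to geometric inference

Let $K^s$ denote the $s$-offset of a compact set $K\subset\mathbb R^d$. We say that $K$ has a *$k$-hole of size $R$* if $H_k(K^s)\to H_k(K^{s'})$ is non-zero for all $0<s\le s'<R$. By the isotopy lemma [6, Proposition 4.2], this holds when the $\alpha$-reach of $\mathrm d_K$ is at least $R$ and the small offsets of $K$ have non-zero $H_k$.

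### 5.1 Approximating the distance to a compact set

**Corollary 5.1.** *If $K$ has a $k$-hole of size $R$, then every probability measure $\mu$ satisfies*
$$
\|\mathrm d_{\mu,m}-\mathrm d_K\|_\infty\ge\frac{\beta_k(m)}{1+\beta_k(m)}\,R .
$$

*Proof.* Let $\varepsilon$ be the left-hand side and suppose that the inequality fails. Then $\varepsilon<\beta(R-\varepsilon)$, so we can choose $0<s<s'<R$ with $s+\varepsilon<\beta(s'-\varepsilon)$. The inclusions $K^s\subset X_{s+\varepsilon}\subset X_{s'-\varepsilon}\subset K^{s'}$ contradict Theorem 4.1. □

The error of order $m^{1/k}$ in [6, Proposition 4.9] therefore cannot be removed by reweighting, denoising or otherwise replacing the measure.

The corollary is asymptotically sharp as $m\to0$. Let $K$ be a $k$-sphere of radius $R$, let $m\le1/2$, and let $\mu$ be uniform on the concentric sphere of radius $R/\eta(m)$. Then (2) gives $\mathrm d_{\mu,m}^2=\mathrm d_K^2+\beta^2R^2/\eta(m)^2$, so the error is $\beta R/\eta(m)$.

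### 5.2 Shape reconstruction

The reconstruction theorem [6, Theorem 4.6] requires a uniform error of at most $R/(5+4/\alpha^2)$, where $0<\alpha\le1$. Substituting this in Corollary 5.1 gives the following restriction.

**Corollary 5.2.** *Suppose that $K$ has a $k$-hole of size $R$, and that some probability measure $\mu$ satisfies $\|\mathrm d_{\mu,m}-\mathrm d_K\|_\infty\le R/(5+4/\alpha^2)$. Then $\beta_k(m)\le(4+4/\alpha^2)^{-1}$. In particular,*
$$
m\le(4+4/\alpha^2)^{-k}\le8^{-k}.
$$

For such a shape, the Wasserstein noise allowed by [6, Corollary 4.11] is at most $8^{-k/2}R/9$, however the mass is distributed on $K$.

One can avoid the comparison with $\mathrm d_K$ and argue directly from a class that survives from $X_r$ to $X_R$. The stability theorem then guarantees a non-zero class in a sublevel set of $\mathrm d_{\mu',m}$ whenever $\mathrm W_2(\mu,\mu')\le\sqrt m\,(R-r)/2$. By Theorem 4.1, this guarantee is at most
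$$
\tfrac12\sqrt m\,(1-\beta_k(m))\,R\ \le\ \frac{\sqrt m\,\log(1/m)}{2k}\,R\ \le\ \frac{R}{ek}.
$$
The first bound is optimal by Proposition 4.2. The order $R/k$ is reached by the sphere at $m=1/2$, since $\eta_*^2\sim2/(\pi k)$. Thus on the sphere the exponentially small tolerance improves to order $R/k$, and no measure and no choice of $m$ lets this argument go further.

### 5.3 Ordinary offsets

If $\mu$ is uniform on a set $C$ of $N\ge2$ points, then $\mathrm d_{\mu,1/N}=\mathrm d_C$. Theorem 4.1 therefore applies to the offsets of a point cloud.

**Corollary 5.3.** *If $H_k(C^r)\to H_k(C^R)$ is non-zero, then $R\le r/\beta_k(1/N)\le N^{1/k}r$.*

This gives the bound of [2] with an explicit constant, for all $N$, all ambient dimensions and all coefficients. We do not claim that it is optimal for $N$ points. The asymptotic form of that problem is the subject of [3].

The limit $m\to0$ recovers the inequality of Bombieri and Simon [4] for submanifolds, with its sharp constant. Let $M$ be a smooth closed $k$-submanifold such that $H_k(M)\to H_k(M^s)$ is non-zero for all $s<R$, and let $\mu$ be uniform on $M$. Since $\mathrm d_{\mu,m}\ge\mathrm d_M$, Theorem 4.1 gives $\max_M\mathrm d_{\mu,m}\ge\beta_k(m)R$. As $m\to0$, the left-hand side is asymptotic to $\sqrt{k/(k+2)}\,(m\mathcal H^k(M)/\omega_k)^{1/k}$. Proposition 2.2 then yields $\mathcal H^k(M)\ge\mathcal H^k(S^k)R^k$.

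## 6 Discussion

Outliers of total mass $m$ placed at one point create a zero of $\mathrm d_{\mu,m}$. The mass parameter must therefore exceed the fraction of arbitrary outliers that one wishes to ignore. Theorem 4.1 gives the exact cost of this choice in each positive degree, and it shows that the multiplicative persistence of a $k$-cycle should be judged against the maximum $1/\beta_k(m)$. These limits concern the function $\mathrm d_{\mu,m}$; they are not lower bounds for all inference procedures.

We have not classified the extremal measures for $m\ge1/2$. It would also be useful to have a quantitative form of Theorem 4.3, since a nearly extremal bar could then certify that the data are close to a round sphere.

## References

[1] A. Balitskiy, B. Coskunuzer, and F. Mémoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.

[2] O. Bobrowski, M. Kahle, and P. Skraba. Maximally persistent cycles in random geometric complexes. *Ann. Appl. Probab.*, 27, 2017.

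[3] O. Bobrowski and P. Skraba. A universal law of large numbers for extreme cycles in random Čech complexes. arXiv:2609.19474, 2026.

[4] E. Bombieri and L. Simon. On the Gehring link problem. In *Seminar on Minimal Submanifolds*, Ann. of Math. Stud. 103, 1983.

[5] M. Buchet, F. Chazal, S. Y. Oudot, and D. R. Sheehy. Efficient and robust persistent homology for measures. *Comput. Geom.*, 58, 2016.

[6] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for measures based on distance functions. INRIA Research Report 6930, second version, 2010.

[7] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

[8] F. R. Harvey and H. B. Lawson. $p$-convexity, $p$-plurisubharmonicity and the Levi problem. *Indiana Univ. Math. J.*, 62, 2013.

[9] M. Kapovich. Homological dimension and critical exponent of Kleinian groups. *Geom. Funct. Anal.*, 18, 2009.

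[10] Y. Liokumovich, B. Lishak, A. Nabutovsky, and R. Rotman. Filling metric spaces. *Duke Math. J.*, 171, 2022.

[11] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[12] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.

[13] J.-P. Sha. $p$-convex Riemannian manifolds. *Invent. Math.*, 83, 1986.

[14] H. Wu. Manifolds of partially positive curvature. *Indiana Univ. Math. J.*, 36, 1987.

## Appendix

### Proof of Lemma 2.3

The bound $I(u)\le\min(u,1-u)$ gives $w\in[0,1]$. If $w=0$, then $u\le I(u)$, so $u=z=0$. If $w>0$, then $2\rho z-\rho^2w\le z^2/w$, with equality only for $\rho=z/w$. It therefore suffices to find an affine function $L$ with $L(m,m)=m\gamma$, $L(0,0)>0$ and

$$
\frac{I(u)^2-(w-u)^2}{w}\le L(u,w)\qquad(0\le u\le1,\ 0<w\le1).\tag{9}
$$

*Step 1: the case $m\ge1/2$.* We claim that

$$
I(u)^2\le(w-u)^2+\eta_*^2\,w(1-w)\qquad(u,w\in[0,1]).\tag{10}
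$$

Write $u=\frac12+s$ and $\phi(s)=I(u)^2$, and put $s_0=(1-\eta_*^2)/2$. The right-hand side of (10) is convex in $w$, and its unconstrained minimum is at $w=\frac12+s/(1-\eta_*^2)$.

If $|s|\ge s_0$, the minimum over $[0,1]$ is at an endpoint. It equals $\min(u,1-u)^2$, so (10) holds.

If $|s|\le s_0$, the minimum equals $\phi(0)-s^2\eta_*^2/(1-\eta_*^2)$, because $\phi(0)=\eta_*^2/4$. So for $s\ne0$ we must show that
$$
\frac{\phi(s)-\phi(0)}{s^2}\le-\frac{\eta_*^2}{1-\eta_*^2}.
$$
We already know this for $|s|=s_0$. The function $\phi$ is even, and by (3), $\phi''=2c^2-2(1-c^2)/k$ increases with $|s|$. The left-hand side equals $\int_0^1(1-t)\phi''(ts)\,dt$, so it also increases with $|s|$. This proves (10).

For $m\ge1/2$ we can now take $L(u,w)=\eta_*^2(1-w)$.

*Step 2: a convexity property.* Let $J(u)=\sqrt{u^2-I(u)^2}$. By (3),
$$
JJ'=u(1-\eta c),\qquad J'^2+JJ''=(1-c^2)(1+1/k).
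$$
Consequently
$$
J^3J''=u^2\Big[\frac1k(1-c^2)(1-\eta^2)-(\eta-c)^2\Big].
$$
For $0<u\le1/2$ we have $0\le c<\eta<1$, and hence $(1-c^2)\eta\ge\eta-c$. Together with (4), this shows that the bracket is positive. Thus $J$ is strictly convex on $[0,1/2]$.

*Step 3: the case $m<1/2$.* Here $J(m)=m\beta$. Let $\tau_m$ be the tangent line to $J$ at $m$. We claim that

$$
\frac{J(u)^2}{w}+\beta^2w\ge2\beta\,\tau_m(u)\qquad(0\le u\le1,\ 0<w\le1),\tag{11}
$$

with equality only for $u=w=m$.

For $u\le1/2$, the left-hand side is at least $2\beta J(u)$, with equality only for $w=J(u)/\beta$. The claim then follows from Step 2.

For $u>1/2$, let $\beta_*=\beta_k(1/2)>\beta$. Since $J(1/2)=\beta_*/2$ and $J'(1/2)=1/\beta_*$, inequality (10) can be rewritten as
$$
\frac{J(u)^2}{w'}+\beta_*^2w'\ge2u-\eta_*^2=2\beta_*\tau_{1/2}(u)\qquad(0<w'\le1).
$$
Take $w'=w\beta/\beta_*$ and multiply by $\beta/\beta_*$. This shows that the left-hand side of (11) is at least $2\beta\tau_{1/2}(u)$. By Step 2, $\tau_{1/2}>\tau_m$ on $[1/2,1]$. This proves the claim.

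The left-hand side of (9) equals $2u-w-J(u)^2/w$. By (11), inequality (9) holds with
$$
L(u,w)=2u-\gamma w-2\beta\,\tau_m(u).
$$
We have $L(m,m)=m\gamma$, and $L(0,0)=-2\beta\tau_m(0)>0$ by strict convexity. Equality in the lemma forces $u=w=m$ and $\rho=z/w$. Since $\rho\ge0$, this gives $\rho=I(m)/m=\eta(m)$. □

### Proof of Theorem 4.3

For $\beta D<R<D$, the hypothesis implies that the open set $\{\mathrm d_{\mu,m}<R\}$ has non-zero $H_k$. In particular $d\ge k+1$. Write $\eta=\eta(m)$ and $c=c(m)$.

*Step 1: the measure lies on a sphere.* Choose $V$ with $\|x\|^2<V$ on $X_D$. Apply Proposition 3.3 with $r\downarrow\beta D$ and $R\uparrow D$. By compactness and lower semicontinuity, there is a point $P=(p,v)$ with $\mathrm d_{\mu,m}(p)\ge D$ and $F(P)\le\beta^2D^2$. Since $F=\mathrm d_{\mu,m}^2$ on $\partial\Omega$, this point lies in $\Omega$.

For the quadratic $T$ from the proof of Proposition 3.6,
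$$
\beta^2D^2\le\beta^2\mathrm d_{\mu,m}^2(p)\le f_T(P)\le F(P)\le\beta^2D^2 .
$$
Hence (8) is an equality for $\mu$-almost every $y$. By Lemma 2.3, for these $y$ we have $u=w=m$ and $\gamma\|y-p\|/h=\eta$. So $\mu$ is carried by a sphere centered at $p$, whose radius must be $\mathrm d_{\mu,m}(p)=D$.

*Step 2: the sphere can be taken $k$-dimensional.* The equality $w=u$ gives $W=D^2$. Since $0<u<1$, we have $|\ell_{q_y}|<n_{q_y}$ at $P$. The discriminant $\Delta_{q_y}$, which depends only on $\|y-p\|$, is therefore a positive constant on the support of $\mu$. It follows that $f_T$ is a smooth barrier and that, at $P$,
$$e_{q_y}=\langle y-p,dx\rangle/D.$$
By (7), the trace of $D^2f_T(P)$ on a $(k+1)$-dimensional subspace $E$ is
$$
\frac{k+1}{m}\int\lambda_{q_y}(P)\,\big(1-\|e_{q_y}|_E\|_g^2\big)\,d\mu(y).
$$

Suppose this is positive for every $E$. By compactness of the Grassmannian, the traces are then uniformly positive near $P$. Adding a small smooth bump supported near $P$ to $f_T$ gives a barrier with the same boundary values and a larger value at $P$. This contradicts $f_T(P)=F(P)$.

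So the trace vanishes for some $E$. The vectors $y-p$, for $y$ in the support of $\mu$, then span at most $k+1$ dimensions. After a similarity, we may assume that $D=1$ and that $\mu$ is carried by $S^k\subset\mathbb R^{k+1}\times\{0\}$.

*Step 3: two cap integrals are constant.* For $\theta\in S^k$, let $G(\theta)$ be the maximum of $\frac1m\int\langle\theta,y\rangle\,d\nu(y)$ over measures $\nu\le\mu$ of mass $m$. This function is continuous. For $x=(s\theta,x'')$ with $s\ge0$, formula (2) reads
$$
\mathrm d_{\mu,m}^2(x)=1-G(\theta)^2+(s-G(\theta))^2+\|x''\|^2 .
$$
Let $\beta<R<1$. On $\{\mathrm d_{\mu,m}<R\}$ we have $s>0$ and $G(\theta)>0$. Moving $(s,x'')$ linearly to $(G(\theta),0)$ deformation retracts this set onto a copy of $\{\theta:G(\theta)>\sqrt{1-R^2}\}$. A proper open subset of $S^k$ has zero $H_k$, so this subset is all of $S^k$. Letting $R\downarrow\beta$ gives $G\ge\eta$.

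Hence, for all $\theta$ and all $t\in\mathbb R$,
$$
mt+\int(\langle\theta,y\rangle-t)_+\,d\mu(y)\ge mG(\theta)\ge m\eta .
$$
At $t=c$, the average of the left-hand side over $\theta$ is $mc+\mathbb E(\Theta-c)_+=m\eta$. So for every $\theta$, the left-hand side attains its minimum $m\eta$ at $t=c$.

For $\sigma$-almost every $\theta$, the set $\{y:\langle\theta,y\rangle=c\}$ is $\mu$-null, by Fubini's theorem. Differentiating in $t$ then gives $\mu\{y:\langle\theta,y\rangle\ge c\}=m$. We have shown that $\theta\mapsto\int\chi(\langle\theta,y\rangle)\,d\mu(y)$ is almost everywhere constant, both for $\chi(t)=(t-c)_+$ and for $\chi=\mathbf 1_{[c,1]}$.

*Step 4: the measure is uniform.* Let $Y$ be a spherical harmonic of degree $j\ge1$. The Funk–Hecke formula [7] states that, for bounded measurable $\chi$,
$$
\int\chi(\langle\theta,y\rangle)\,Y(\theta)\,d\sigma(\theta)=\mathbb E[\chi(\Theta)C_j(\Theta)]\;Y(y).
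$$
Here $C_j$ is the polynomial with $C_j(1)=1$ that solves
$$
\big((1-t^2)^{k/2}C_j'\big)'=-j(j+k-1)(1-t^2)^{k/2-1}C_j .\tag{12}
$$
If $\int Y\,d\mu\ne0$, Step 3 gives
$$
\int_c^1C_j(t)(1-t^2)^{k/2-1}\,dt=\int_c^1t\,C_j(t)(1-t^2)^{k/2-1}\,dt=0 .
$$
Integrating (12) over $[c,1]$ then gives $C_j'(c)=0$. Multiplying (12) by $t-c$ and integrating by parts twice gives $C_j(c)=0$. This is impossible, because $c\in(0,1)$ is a regular point of the linear equation (12) and $C_j\not\equiv0$.

Thus $\mu$ annihilates every spherical harmonic of positive degree, and $\mu=\sigma$. □
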